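# Likelihood Training with Heavy-Tailed Gradients: A Cause in Flow Models and Optimal Rates for Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed gradients have been observed in the training of invertible flows, and the proposed remedy is to estimate their mean robustly. We prove that the data can force such tails. Suppose a flow with a bounded affine first layer fits a density with an interior jump, such as that of uniformly dequantized data, to small squared Hellinger error $\varepsilon$. Then, at any depth, its gradient has $\gamma$-th moment at least of order $\varepsilon^{1-\gamma}$ for every $\gamma>1$. This corresponds to tail index $\alpha=1$, where the minimax rate $N^{-(1-1/\alpha)}$ of heavy-tailed convex optimization gives no convergence.

We then show that, if the negative log-likelihood is convex in the parameters, this barrier does not apply to learning the distribution. One pass of clipped SGD attains the dimension-free rate $N^{-\alpha/(\alpha+2)}$ for every $\alpha\in(0,2)$, with no symmetry assumption. For well-specified models the rate holds in squared Hellinger distance, and our bound is minimax optimal for every tail profile. Under arbitrary misspecification it holds in expected log-loss, up to a logarithm, after mixing with a reference density that dominates the comparator. Finally, for well-specified convex models in dimension $d$, under a polynomial tail bound near the true parameter, plain or filtered mini-batch gradients suffice for squared Hellinger error $\widetilde O(d/N)$ in one pass.

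## 1 Introduction

Guarantees for stochastic gradient methods usually assume a finite variance, and measurements on neural networks put that assumption in doubt (Simsekli et al., 2019). *Efficient Estimators for Heavy-Tailed Machine Learning* (Anonymous, 2020) found heavy-tailed gradients in generative models as well. One of these was Real-NVP (Dinh et al., 2016), a flow trained by maximum likelihood.

The authors reasoned that an average of such gradients can point the wrong way, and replaced it with a robust estimate of the population gradient. Their estimator, Filterpd, deletes a few points with large projections on a leading eigenvector. They analyzed it under four moments and a sample size quadratic in the effective rank. Its mini-batch version, Streaming-Filterpd, came without a guarantee. That work leaves two questions: why do flows have heavy-tailed gradients, and how well can a likelihood model be learned from them?

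The existing theory treats the second question as stochastic convex optimization. With finite variance, clipped SGD has nearly sub-Gaussian deviations (Das et al., 2024). With a moment of order $\alpha\in(1,2]$, the minimax excess risk after $N$ samples is of order $N^{-(1-1/\alpha)}$ (Nemirovski & Yudin, 1983; Vural et al., 2022), and clipping attains it with high probability (Sadiev et al., 2023). Results that pass this barrier assume symmetric or nearly symmetric noise (Jakovetić et al., 2023; Puchkin et al., 2024; He, 2025). Likelihood gradients need not be symmetric, since a single jump in the data density gives a one-sided tail.

We use a different structure. A sample with an enormous gradient can move the population gradient arbitrarily far, but its cost in Hellinger distance is bounded. Its cost in log-loss is also bounded once the model is mixed with a little of a reference density. It is therefore enough to control a *capped* regret, which can be done without estimating the population gradient.

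Our contributions are the following.

- For convex negative log-likelihoods, we bound the risk of clipped SGD without any moment assumption (Theorem 1). At tail index $\alpha<2$ the rate is $N^{-\alpha/(\alpha+2)}$. It holds in squared Hellinger distance for well-specified models. Up to a logarithm, it holds in log-loss for misspecified models with a dominating reference density. It is polynomially faster than $N^{-(1-1/\alpha)}$ for all $\alpha<2$, and it covers gradients with no mean.
- We prove a matching dimension-free lower bound for every distribution of the gradient size. We also show that, under misspecification, no estimator that returns a single parameter can achieve the log-loss rate (Theorem 2).
- We prove that jumps, zeros and poles of the data density force heavy-tailed gradients in every accurate flow with a bounded affine first layer (Theorem 3).
- For well-specified convex models with a local tail bound, we give guarantees for any rule that discards a few gradients per batch, including Streaming-Filterpd, when it drives a normalized or cutting-plane optimizer (Theorem 4). The batch size depends at most logarithmically on the dimension.

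**Notation and other definitions.** The samples $X_1,\dots,X_N$ are i.i.d. from $P$. For densities with respect to a measure $\nu$, let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\,d\nu$. Conditional models are included by absorbing the covariate law into $\nu$. Our algorithms do not need to know that law. Norms are Euclidean, and $\lesssim$ hides constants that depend only on its subscripts.

A *convex model* consists of a closed convex set $\Theta\subseteq\mathbb R^d$ and convex losses $\ell(\cdot\,;x):\mathbb R^d\to(-\infty,\infty]$ such that $q_\theta=e^{-\ell(\theta;\cdot)}$ is a probability density for each $\theta\in\Theta$. It is *well-specified* if $P$ has density $p=q_{\theta^*}$ for some $\theta^*\in\Theta$.

At $\theta\in\Theta$ we observe a measurable subgradient $g(\theta;x)=\|g\|e$, where $e$ is a unit vector. If $\ell(\theta;x)=\infty$, we set $\|g\|=\infty$ and let $e$ be a separating direction: $\langle e,\theta-u\rangle\ge0$ whenever $\ell(u;x)<\infty$.

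## 2 Optimal Likelihood Training without Moments

We first define the measure of heavy tails that governs our bounds. Fix a comparator $\theta^*\in\Theta$ whose loss is almost surely finite. For $r,M>0$, let

$$
\omega_r(x)=\sup_{\|u-\theta^*\|\le r}\ell(u;x)-\ell(\theta^*;x),\qquad
Y_r(\theta;x)=\min\{r\|g(\theta;x)\|,\ \omega_r(x)\},
$$

$$
\Omega(r,M)=\sup_{\theta\in\Theta}\ \mathbb E\min\{1,\ Y_r(\theta;X)/M\}^2 .
$$

Thus $\Omega\le 1$ always. It is small if the gradients are usually moderate, or if the loss is usually stable near $\theta^*$.

**Definition 1 (Tail index).** *The problem has tail index $\alpha>0$ and scale $\sigma$ up to level $M$ if*

$$
P\big(Y_r(\theta;X)>u\big)\le(\sigma r/u)^\alpha\quad\text{for all }\theta\in\Theta,\ r>0,\ 0<u\le M .
$$

*The tail index is called local if this holds with $\omega_r$ in place of $Y_r$.*

By Markov's inequality, the usual assumption $\sup_\theta\mathbb E\|g(\theta;X)\|^\alpha\le\sigma^\alpha$ gives tail index $\alpha$ at every level. If each loss is $R(x)$-Lipschitz and $\mathbb ER(X)^\alpha\le\sigma^\alpha$, the index is local.

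Our estimator is SGD with step size $r^2/(4M)$ and step length capped at $r$.

> **Algorithm 1: Clipped SGD for likelihoods**
>
> **Require:** $\theta_1\in\Theta$, radius $r$, level $M$.
>
> 1. For $t=1,\dots,N$, observe $g_t=g(\theta_t;X_t)=\|g_t\|e_t$ and set
> $$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\min\Big\{\frac{r^2\|g_t\|}{4M},\ r\Big\}\,e_t\Big).$$
> 2. Return $\widehat\theta=\theta_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,N\}$.

Here $\Pi_\Theta$ is Euclidean projection. Drawing $\tau$ in advance keeps the memory at $O(d)$. All proofs of theorems are in the appendix.

**Theorem 1.** *Consider a convex model with $\|\theta_1-\theta^*\|\le D$ and $N\ge2$.*

*(a) Let $P$ be arbitrary, and let $q_0$ be a density with $q_{\theta^*}\le Vq_0$. Take $M=\log(VN)$ and $\widehat q=(1-\frac1N)q_{\widehat\theta}+\frac1Nq_0$. Then, for a fresh sample $X$,*

$$
\mathbb E\log\frac{q_{\theta^*}(X)}{\widehat q(X)}\le \frac{2MD^2}{r^2N}+4M\,\Omega(r,M)+\frac2N .
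$$

*(b) Let the model be well-specified, and take $M=2$. Then*

$$
\mathbb E\,H^2(p,q_{\widehat\theta})\le\frac{4D^2}{r^2N}+8\,\Omega(r,2).
$$

*Moreover, with probability at least $1-\delta$,*

$$
\frac1N\sum_{t=1}^NH^2(p,q_{\theta_t})\le\frac{16D^2}{r^2N}+64\,\Omega(r,2)+\frac{40\log(2/\delta)}N .
$$

*(c) Suppose the problem has tail index $\alpha\in(0,2)$ and scale $\sigma$ up to level $M$. For $r^{\alpha+2}=D^2M^\alpha/(\sigma^\alpha N)$, the expected risks in (a) and (b) are*

$$
\lesssim_\alpha\ M^{\frac{2-\alpha}{2+\alpha}}\Big(\frac{\sigma^2D^2}{N}\Big)^{\frac{\alpha}{\alpha+2}}+\frac1N .
$$

**Remarks.** Ignoring logarithms, the rates compare as follows.

| Tail index $\alpha$ | $1/2$ | $1$ | $3/2$ |
|---|---|---|---|
| General convex optimization | no convergence | no convergence | $N^{-1/3}$ |
| Theorem 1 | $N^{-1/5}$ | $N^{-1/3}$ | $N^{-3/7}$ |

Because $Y_r\le\omega_r$, it is enough to control the loss within distance $r$ of the comparator. The gradients at the iterates may have much heavier tails. The algorithm does not depend on $\delta$.

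Several earlier ideas enter the proof. The closest is the robust regret of van Erven et al. (2021), who filter large gradients and measure regret on the remaining rounds. We also show that clipped rounds make progress, using the perceptron margin argument of Novikoff (1962). This step is what makes the tail condition local. Truncated likelihood ratios are used by Wong & Shen (1995), and mixing with a reference density is standard in improper learning (e.g., Foster et al., 2018). Bounds of a similar shape, with an uncapped perturbation term, are known for Bayesian mixtures (Kakade & Ng, 2004).

The next result shows that Theorem 1(b) is tight for every tail profile, and that leaving the model is necessary in Theorem 1(a).

**Theorem 2.** *(a) Let $R\ge0$ be any random variable. Let $N\ge4$ and $D>0$ satisfy $N\,\mathbb E\min\{1,D^2R^2\}\ge1$, and define*

$$
\mathrm{OPT}_{N,R,D}=\inf_{r>0}\Big\{\mathbb E\min\{1,r^2R^2\}+\frac{D^2}{r^2N}\Big\}.
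$$

*Consider well-specified convex models, of any dimension, in which $\|\theta_1-\theta^*\|\le D$ and each $\|g(\theta;X)\|$ is stochastically dominated by $R$. For a suitable $r$, Algorithm 1 has expected squared Hellinger error $\lesssim\mathrm{OPT}_{N,R,D}$ on all of them. The class contains a logistic regression model on which every estimator has worst-case error $\gtrsim\mathrm{OPT}_{N,R,D}$.*

*(b) Let $\alpha>0$. Consider misspecified one-dimensional logistic regression with $\Theta=[-1,1]$ and covariates satisfying $\mathbb E|x|^\alpha\le2$. Every estimator with values in $\Theta$ has worst-case expected excess log-loss $\gtrsim\min\{1,N^{-(1-1/\alpha)}\}$.*

**Remarks.** Suppose $R$ is Pareto with index $\alpha<2$ and scale $\sigma$, and $1\le\sigma^2D^2\le N$. Then $\mathrm{OPT}_{N,R,D}\asymp_\alpha(\sigma^2D^2/N)^{\alpha/(\alpha+2)}$. Since $\mathrm{KL}\ge H^2$, the log-loss rate in Theorem 1 is also optimal up to its power of $M$.

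### 2.1 Consequences for Generalized Linear Models and Coupling Layers

In $J$-class logistic regression, $\|g\|\le\sqrt2\|x\|$, and the uniform reference density gives $V=J$. Theorem 1 yields the following.

**Corollary 1.** *Suppose $\mathbb E\|x\|^\alpha\le\sigma^\alpha$ for some $\alpha\in(0,2)$, with an arbitrary label distribution. Starting from $\theta_1=0$, the expected excess log-loss of $\widehat q$ over any parameter of norm at most $D$ is*

$$
\lesssim_\alpha(\sigma^2D^2/N)^{\alpha/(\alpha+2)}\log(JN)+1/N .
$$

Two examples show the value of the local condition.

*Linear regression.* Let $y=\langle\theta^*,x\rangle+w$ with independent standard Gaussian noise. Away from $\theta^*$, the gradient is quadratic in $x$, so its tail index can be half that of $\|x\|$. However, $\omega_r=r\|x\||w|+r^2\|x\|^2/2$, which gives $\Omega(r,2)\le3\,\mathbb E\min\{1,r^2\|x\|^2\}$. The Hellinger rate is therefore governed by the index of $\|x\|$ itself.

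*A coupling layer with an edge.* Consider the layer $(x,y)\mapsto(x,\ y-\langle\theta,\phi(x)\rangle)$ with $\|\phi\|\le1$. Let the base variable $w$ be Gamma with shape $\alpha\in[1,2)$. The loss is convex, and it is infinite when a sample falls beyond the edge of the model. For $r\le w/2$ we have $\omega_r\le r+2r/w$. So for $u\le2$, the event $\omega_r>u$ requires $r>u/2$ or $w<4r/u$. Since $P(w<z)\le z^\alpha$, the local tail index is $\alpha$, with scale $4$, up to level $2$.

## 3 Why Flow Models Have Heavy-Tailed Gradients

This section does not assume convexity. Let $p$ be a Lebesgue density on $\mathbb R^m$, and fix a coordinate $j$ with basis vector $\mathbf e_j$. Consider a flow whose first layer acts on that coordinate by

$$
y_j=a(x_{-j})\,x_j+t(x_{-j})+b,\qquad 0<a\le K, \tag{1}
$$

where $b$ is a trainable bias. We assume that $x_j$ enters neither the other outputs of this layer nor its Jacobian determinant. This covers a Real-NVP coupling layer with bounded scale, and an elementwise affine normalization.

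The later layers are arbitrary, provided that the model density $q$ is positive and $\log q$ is locally Lipschitz. Write $g_b=-\partial_b\log q$ for the corresponding coordinate of the per-sample gradient.

**Definition 2 (Rough density).** *The density $p$ is $\alpha$-rough in coordinate $j$ if there are $\lambda,h_0>0$ and $\kappa\in(0,1]$ with the following property. For each $0<h\le h_0$ there is a function $w_h\ge0$ with $\int w_h\ge\lambda h^\alpha$ such that, whenever $w_h(x)>0$,*

$$
p(x+s\mathbf e_j)\ge w_h(x)\ \text{ for }0\le s\le h,\qquad
\Big|\log\frac{p(x+h\mathbf e_j)}{p(x)}\Big|\ge\kappa .
$$

*Dequantized data are 1-rough.* Image flows are commonly trained on $Z+U$, where $Z$ is integer-valued and $U$ is uniform on $[0,1)^m$. Suppose two adjacent bins $z$ and $z+\mathbf e_j$ have different positive probabilities. Let $w_h$ equal the smaller probability on the slab of width $h$ in bin $z$ that borders the other bin. All pairs of bins with log-ratio at least $\kappa$ in absolute value can be added together in this way.

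*Zeros and poles are rough.* Suppose $p(x)\asymp(x_j-\varphi(x_{-j}))^\beta$ just above a piece of the graph of $\varphi$, with $\beta>-1$ and $\beta\ne0$. Then $p$ is $(\beta+1)$-rough. To see this, take $w_h\asymp h^\beta$ on $\{ch\le x_j-\varphi\le2ch\}$ for a small constant $c$.

The flow only has to fit the law of one coordinate given the others. Define

$$
\varepsilon=\mathbb E\,H^2\big(p(\cdot\mid X_{-j}),\ q(\cdot\mid X_{-j})\big).
$$

The triangle inequality gives $\varepsilon\le4H^2(p,q)$.

**Theorem 3.** *Let $p$ be $\alpha$-rough in coordinate $j$. There are $c,u_0>0$, depending only on $\alpha,\lambda,\kappa,h_0$, such that every flow of the form (1) satisfies*

$$
\mathbb E\big(K|g_b(X)|-u\big)_+\ge c\,u^{1-\alpha}\qquad\text{for }u_0\le u\le c\,\varepsilon^{-1/\alpha}.
$$

*If this range is nonempty, then for every $\gamma\ge1$ with $\gamma>\alpha$,*

$$
\mathbb E|g_b(X)|^\gamma\ge c^{1+\gamma-\alpha}K^{-\gamma}\,\varepsilon^{-(\gamma-\alpha)/\alpha}.
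$$

**Remarks.** These are the moments of a power law of index $\alpha$ cut off at $\varepsilon^{-1/\alpha}$. For dequantized data, the second moment is at least of order $1/\varepsilon$, so the lower bound grows as the fit improves.

The exponent is sharp. For a density with two bins on the line, interpolate $\log p$ across an interval of width $\varepsilon$, add steep exponential tails outside the support, and normalize. The result is a flow, through its quantile transform. Its squared Hellinger error is $O(\varepsilon)$, and its $\gamma$-th moment is $O(\varepsilon^{1-\gamma})$.

The singularities in these examples are those of classical non-regular estimation (Ibragimov & Has'minskii, 1981). Ho et al. (2019) observed that uniform dequantization gives smooth flows an awkward target. Cornish et al. (2020) showed that a topological mismatch forces large Lipschitz constants. Theorem 3 instead bounds the gradient under the data distribution, which is the quantity that SGD samples.

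For dequantized data, the tail also prevents estimation of the mean gradient.

**Corollary 2.** *In Theorem 3, let $\alpha=1$ and suppose that $\mathbb Eg_b=0$. There is $c'>0$, depending only on $\lambda,\kappa,h_0,K$, with the following property. For each $n\le c'/\varepsilon$ there is a law $P'$, within total variation $1/(2n)$ of $P$, such that every estimator of the mean of $g_b$ from $n$ samples errs by at least $c'$ with probability at least $1/4$ under $P$ or under $P'$.*

## 4 Guarantees for Streaming-Filterpd and Other Mini-Batch Filters

We return to well-specified convex models. A *$k$-filter* receives $n>k$ gradients, discards at most $k$ of them, and averages the rest. Its choice may depend on the batch, on the past and on internal randomness. If a kept gradient is infinite, we use that gradient's direction. Filterpd, Streaming-Filterpd and removal of the largest gradients are all filters. The sample mean is the case $k=0$.

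Although its length may be meaningless, the output of a filter has a reliable direction.

**Proposition 1.** *Let the model be convex and well-specified. Fix $\theta\in\Theta$, write $H^2=H^2(p,q_\theta)$, and suppose $nH^2\ge16(k+1)$. With probability at least $1-e^{-nH^2/16}$, the output of every $k$-filter at $\theta$ is nonzero, and its unit direction $v$ satisfies*

$$
\langle v,\theta-\theta^*\rangle\ \ge\ r\cdot\mathbf 1\Big\{\sum_{i=1}^n\omega_r(X_i)\le1\Big\}\qquad\text{for every }r>0 .
$$

In particular, $\langle v,\theta-\theta^*\rangle\ge0$ with no condition on the tails or the dimension. It is therefore natural to pass the output to an optimizer that uses only directions. One choice is normalized SGD (Hazan et al., 2015), and another is a cutting-plane method. We use two published results.

**Fact 1 (Vaidya, 1996).** Let $0<r\le D$. There is a deterministic method that stores $O(d)$ halfspaces, uses $\mathrm{poly}(d)$ arithmetic operations per step, and has the following property. Suppose each of its queries $\theta_t$ is answered by a nonzero vector $v_t$. After at most $T=\lceil Cd\log(2dD/r)\rceil$ queries, where $C$ is universal, the intersection of its initial cube of side $4D$ with the halfspaces $\{u:\langle v_t,\theta_t-u\rangle\ge0\}$ contains no ball of radius $r$.

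**Fact 2 (Baraud & Birgé, 2018).** Given $T$ densities $q_1,\dots,q_T$ and $n$ fresh samples from $p$, the $\rho$-estimator selects one of them whose squared Hellinger error is $\lesssim\min_tH^2(p,q_t)+\log(2T/\delta)/n$ with probability at least $1-\delta$. It uses only $T^2$ sums of bounded functions of likelihood ratios.

**Theorem 4.** *Consider a well-specified convex model with local tail index $\alpha$ and scale $\sigma$ up to level $1$. Suppose a point $\theta_1\in\Theta$ with $\|\theta_1-\theta^*\|\le D$ is known, and let $\delta\in(0,1/3)$. Apply any $k$-filter to fresh batches of size $n>k$, and use one of the following optimizers for $T$ steps.*

*(a) Normalized steps, for $\alpha<1$. Set*

$$
r=\frac1\sigma\Big(\frac{1-\alpha}{2n}\Big)^{1/\alpha},\qquad
T=\Big\lceil\frac{16D^2}{r^2}+8\log\frac1\delta\Big\rceil,\qquad
\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac r4v_t\Big).
$$

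*(b) Cutting planes, for any $\alpha>0$. Given a budget $N$, choose $r\le\min\{D,(\delta/N)^{1/\alpha}/(\sigma N)\}$, and assume that $\Theta$ contains the ball of radius $r$ about $\theta^*$. Run the method of Fact 1 from the cube centered at $\theta_1$, with $n=\lfloor N/T\rfloor$. Answer queries outside $\Theta$ by separating them from $\Theta$.*

*Stop early if the filter returns zero. Select among the iterates in $\Theta$ by Fact 2, using one more batch. In both cases, with probability at least $1-3\delta$,*

$$
H^2(p,q_{\widehat\theta})\lesssim\frac{k+\log(T/\delta)}{n}.
$$

**Remarks.** Let $k$ be at most logarithmic. Part (a) uses $N\lesssim_\alpha\sigma^2D^2n^{1+2/\alpha}+n\log(1/\delta)$ samples. It therefore attains the minimax rate of Theorem 2 up to logarithms, in the range where the gradient may have no mean. Its batch size does not depend on $d$, which is the regime for which Streaming-Filterpd was designed.

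Part (b) gives

$$
H^2(p,q_{\widehat\theta})\lesssim\frac{d\,\log(2dD/r)\,\big(k+\log(T/\delta)\big)}{N}.
$$

This is the parametric rate up to logarithms, in one pass. The tail index, the scale and the initial distance enter only through $\log(D/r)$.

Both bounds are smallest at $k=0$. In this setting, discarding a few gradients does little harm, and the guarantee comes from ignoring the length of the average.

## 5 Discussion

An accurate flow inherits heavy-tailed gradients from the singularities of its data. For dequantized data, these tails can make the mean gradient impossible to estimate from a mini-batch. For convex likelihoods, such an estimate is unnecessary: clipped SGD learns the distribution at the minimax rate, and that rate is polynomial at every tail index.

The results have limits. Theorem 3 applies to deep flows, but we do not claim that it accounts for the numerical indices measured on CIFAR-10. Theorems 1 and 4 require convexity, so they do not prove convergence for a deep Real-NVP, and they do not cover Adam. Their proofs use the subgradient inequality only between the iterates and a small ball around $\theta^*$. Finding deep architectures that satisfy this weaker condition is a natural next step.

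## A Proof of Theorem 1

Write $\Delta_t=\ell(\theta_t;X_t)-\ell(\theta^*;X_t)$ and $Y_t=Y_r(\theta_t;X_t)$. The main step is a deterministic bound on the capped regret.

**Lemma 1.** *For every data sequence on which $\theta^*$ has finite losses, Algorithm 1 satisfies*

$$
\sum_{t=1}^N\min\{\Delta_t,M\}\le\frac{2MD^2}{r^2}+4M\sum_{t=1}^N\min\{1,Y_t/M\}^2 .
$$

*Proof.* Put $L=4M$, $\eta=r^2/L$ and $\bar g_t=\min\{\|g_t\|,L/r\}e_t$. The update is $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\bar g_t)$. Projection does not increase the distance to $\theta^*$. Expanding the squared distance and summing gives

$$
\sum_{t=1}^NW_t\le\frac{D^2}{2\eta}=\frac{2MD^2}{r^2},\qquad
W_t:=\langle\bar g_t,\theta_t-\theta^*\rangle-\frac\eta2\|\bar g_t\|^2. \tag{2}
$$

Fix a round and drop its index. Let $s=r\|g\|$, $\omega=\omega_r(X)$ and $z=\min\{L,s,\omega\}$. Note that $\frac\eta2\|\bar g\|^2=\min\{s,L\}^2/(2L)$. We claim that

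$$
W\ge\min\{\Delta,M\}-z^2/L. \tag{3}
$$

Suppose $g$ is finite. The subgradient inequality at $\theta^*$ gives $\langle g,\theta-\theta^*\rangle\ge\Delta$. At $\theta^*+re$ it gives $\langle g,\theta-\theta^*\rangle\ge\Delta+s-\omega$. Hence

$$
\langle g,\theta-\theta^*\rangle\ge\Delta+(s-\omega)_+. \tag{4}
$$

*Case $s\le L$.* Here $\bar g=g$ and $(s-\omega)_+=s-z$. Since $s^2-z^2\le2L(s-z)$,

$$
W\ge\Delta+(s-z)-\frac{s^2}{2L}\ge\Delta-\frac{z^2}{2L}.
$$

This implies (3).

*Case $s>L$.* Here $z=\min\{L,\omega\}$. If $s$ is finite, multiplying (4) by $L/s<1$ gives

$$
\langle\bar g,\theta-\theta^*\rangle\ge\min\{\Delta,0\}+(L-\omega)_+ .
$$

The same bound holds if $s=\infty$. Indeed, $\langle e,\theta-\theta^*\rangle\ge0$ by separation. If $\omega<\infty$, then $\theta^*+re$ has finite loss, so $\langle e,\theta-\theta^*\rangle\ge r$.

Now use $(L-\omega)_+=L-z$ and $z\le L/4+z^2/L$ to obtain

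$$
W\ge\min\{\Delta,0\}+\frac L2-z\ge\min\{\Delta,0\}+M-\frac{z^2}L .
$$

This implies (3), because $\min\{\Delta,0\}+M\ge\min\{\Delta,M\}$.

Finally, $z=\min\{4M,Y\}$, so $z^2/L\le4M\min\{1,Y/M\}^2$. Sum (3) and apply (2). ∎

The second lemma shows that capping the loss preserves Hellinger separation.

**Lemma 2.** *Let $p,q$ be probability densities, $X\sim p$, and $\Delta=\log(p/q)(X)$. Then*

$$
\mathbb E\min\{\Delta,2\}\ge H^2(p,q),\qquad
\mathbb E\,e^{-\min\{\Delta,2\}/2}\le e^{-H^2(p,q)/8}.
$$

*Proof.* We have $\min\{\Delta,2\}\ge2(1-e^{-\Delta/2})$. The right side has expectation $2-2\int\sqrt{pq}=H^2$.

For the second claim, note that $e^{-1}\le3/8$. Therefore, pointwise,

$$
\max\{\sqrt{pq},\ e^{-1}p\}\le\frac{3(p+q)+2\sqrt{pq}}8=\frac{p+q}2-\frac{(\sqrt p-\sqrt q)^2}8 .
$$

The left side integrates to $\mathbb Ee^{-\min\{\Delta,2\}/2}$, and the right side to $1-H^2/8$. ∎

**Part (a).** The mixture satisfies both $\widehat q\ge(1-1/N)q_{\widehat\theta}$ and $\widehat q\ge q_{\theta^*}/(VN)$. Therefore

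$$
\log\frac{q_{\theta^*}(X)}{\widehat q(X)}\le\min\{\ell(\widehat\theta;X)-\ell(\theta^*;X),\ M\}+\frac2N .
$$

Since $X_t$ is independent of $\theta_t$, the minimum has expectation $\frac1N\sum_t\mathbb E\min\{\Delta_t,M\}$. Also $\mathbb E\min\{1,Y_t/M\}^2\le\Omega(r,M)$. Apply Lemma 1.

**Part (b).** The bound in expectation follows from Lemma 1 with $M=2$ and the first claim of Lemma 2.

For the deviation bound, write $H_t^2=H^2(p,q_{\theta_t})$, $A_t=\min\{1,Y_t/2\}^2$ and $\Omega=\Omega(r,2)$. Given the past, Lemma 2 shows that $\exp(H_t^2/8-\min\{\Delta_t,2\}/2)$ has expectation at most one. So does $\exp(A_t-2\Omega)$, because $e^a\le1+2a$ on $[0,1]$.

Apply Markov's inequality to the two products over $t$. With probability at least $1-\delta$,

$$
\sum_tH_t^2\le4\sum_t\min\{\Delta_t,2\}+8\log\frac2\delta,\qquad
\sum_tA_t\le2N\Omega+\log\frac2\delta .
$$

Lemma 1 gives $\sum_t\min\{\Delta_t,2\}\le4D^2/r^2+8\sum_tA_t$. Combining the three inequalities proves the claim.

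**Part (c).** Integrating the tail bound gives

$$
\Omega(r,M)\le\int_0^12v\Big(\frac{\sigma r}{Mv}\Big)^\alpha dv=\frac2{2-\alpha}\Big(\frac{\sigma r}M\Big)^\alpha .
$$

For the stated $r$, both $(\sigma r/M)^\alpha$ and $D^2/(r^2N)$ equal $\big(\sigma^2D^2/(M^2N)\big)^{\alpha/(\alpha+2)}$. ∎

## B Proof of Theorem 2

**Part (a).** Put $\Phi(r)=\mathbb E\min\{1,r^2R^2\}$. Stochastic domination gives $\Omega(r,2)\le\Phi(r)$, so Theorem 1(b) proves the upper bound.

For the lower bound, $\Phi$ is continuous and $\Phi(D)\ge1/N$. Hence some $r\in(0,D]$ satisfies $\Phi(r)=D^2/(r^2N)$. Write $\Phi$ for this value, so that $\mathrm{OPT}_{N,R,D}\le2\Phi$. Let $d=\lfloor D^2/r^2\rfloor$, which is at least $N\Phi/2$.

Take the covariate $x=R\,\mathbf e_I$, where $I$ is uniform on $\{1,\dots,d\}$ and independent of $R$. Use the loss $\log(1+e^{-y\langle\theta,x\rangle})$ with $y\in\{\pm1\}$, and let $\theta_1=0$. Gradient norms are at most $R$. Let $\theta^*$ be uniform on $\{\pm r\}^d$, so that $\|\theta^*\|\le D$.

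The squared Hellinger distance between the label laws with logits $t$ and $-t$ is $h(t)=2-2/\cosh(t/2)$. It satisfies

$$
\tfrac29\min\{1,t^2\}\le h(t)\le2\min\{1,t^2\}.
$$

The error of any estimated conditional law can be written as $\frac1d\sum_jL_j(\operatorname{sign}\theta_j^*)$. Here $L_j(\pm)$ is its mean squared Hellinger error, given $I=j$, against the logit $\pm rR$. By the triangle inequality,

$$
L_j(+)+L_j(-)\ge\tfrac12\,\mathbb Eh(rR)\ge\Phi/9 .
$$

Let $P_+$ and $P_-$ be the laws for two parameters that differ only in coordinate $j$. Their squared Hellinger distance is $\mathbb Eh(rR)/d\le4/N$. The Hellinger affinity of their $N$-fold products is therefore at least $(1-2/N)^N\ge1/16$. By Cauchy–Schwarz,

$$
\int\min\{dP_+^N,dP_-^N\}\ge\tfrac12\cdot16^{-2}=\tfrac1{512}.
$$

It follows that $\mathbb E_+L_j(+)+\mathbb E_-L_j(-)\ge\Phi/4608$. Averaging over $j$ and the remaining signs gives a risk of at least $\Phi/9216$.

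**Part (b).** Let $B=N^{1/\alpha}$ and $\mu=\frac18\min\{1,B/N\}$. The label is always $+1$, so the loss is $\log(1+e^{-\theta x})$. Under $P_0$, let $x=\mu$. Under $P_1$, let $x=-B$ with probability $1/(2N)$, and $x=\mu$ otherwise. Both laws satisfy $\mathbb E|x|^\alpha\le2$.

Under $P_0$, the risk has derivative at most $-\mu/4$ on $[-1,1]$. Every $\theta\le1/2$ therefore has excess risk at least $\mu/8$.

Under $P_1$, the derivative on $[0,1]$ is at least $B/(4N)-\mu/2\ge\mu$. Every $\theta>1/2$ therefore has excess risk at least $\mu/2$.

The constant sample $(\mu,\dots,\mu)$ has probability one under $P_0$ and at least $1/2$ under $P_1$. On this sample, the estimator lies on one of the two sides of $1/2$ with probability at least $1/2$. Its expected excess risk is thus at least $\mu/16$ under one of the two laws. ∎

## C Proofs for Section 3

**Proof of Theorem 3.** Let $S=\partial_{x_j}\log q$. The log-density depends on $x_j$ and $b$ only through $ax_j+b$. Hence $|S|=a|g_b|\le K|g_b|$ almost everywhere, and it suffices to bound $|S|$ from below.

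Put $\widetilde q(x)=p(x_{-j})\,q(x_j\mid x_{-j})$. Then $H^2(p,\widetilde q)=\varepsilon$. On each line in direction $\mathbf e_j$ with $0<p(x_{-j})<\infty$, the functions $\log\widetilde q$ and $\log q$ have the same increments. Define

$$
E=\{x:\ p(x)>0,\ |\log(\widetilde q/p)(x)|>\kappa/4\}.
$$

On $E$ we have $|\sqrt{\widetilde q/p}-1|\ge1-e^{-\kappa/8}\ge\kappa/9$. Thus $P(E)\le81\varepsilon/\kappa^2$.

Fix $h\le h_0$ and put $u=\kappa/(4h)$. Call $x$ *good* if $w_h(x)>0$ and neither $x$ nor $x+h\mathbf e_j$ lies in $E$. Since $w_h(x)\le\min\{p(x),p(x+h\mathbf e_j)\}$,

$$
\int_{\mathrm{good}}w_h\ge\lambda h^\alpha-2P(E)\ge\lambda h^\alpha-162\,\varepsilon/\kappa^2 .
$$

At almost every good point, $|\log q(x+h\mathbf e_j)-\log q(x)|\ge\kappa/2$. Consequently,

$$
\frac1h\int_0^h\big(|S(x+s\mathbf e_j)|-u\big)_+\,ds\ge\frac\kappa{2h}-u=u .
$$

Multiply by $w_h(x)$ and integrate over the good points. Using $w_h(x)\le p(x+s\mathbf e_j)$ and Fubini's theorem,

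$$
\mathbb E(|S(X)|-u)_+\ge u\big(\lambda h^\alpha-162\,\varepsilon/\kappa^2\big).
$$

If $h^\alpha\ge324\,\varepsilon/(\lambda\kappa^2)$, the right side is at least $\frac\lambda2(\kappa/4)^\alpha u^{1-\alpha}$. This proves the first claim with $u_0=\kappa/(4h_0)$.

For the moment bound, use $z^\gamma\ge u^{\gamma-1}(z-u)_+$, valid for $z\ge0$ and $\gamma\ge1$, and let $u$ increase to $c\,\varepsilon^{-1/\alpha}$. ∎

**Proof of Corollary 2.** If $c'$ is small enough, Theorem 3 applies with $u=u_0n$. After changing the sign of $g_b$ if necessary, the event $F_0=\{Kg_b>u\}$ satisfies $\mathbb E[Kg_b;F_0]\ge c/2$.

If $P(F_0)\le1/(2n)$, take $F=F_0$. Otherwise take $F\subset F_0$ with $P(F)=1/(2n)$. In either case,

$$
\mathbb E[g_b;F]\ge c_1:=\min\{c,u_0\}/(2K).
$$

Let $P'=P(\cdot\mid F^c)$. The mean of $g_b$ is zero under $P$ and at most $-c_1$ under $P'$. Also $P^n\ge\frac12(P')^n$ as measures.

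If the estimate exceeds $-c_1/2$ with probability at least $1/2$ under $P'$, it errs by $c_1/2$ under $P'$ with that probability. Otherwise it is at most $-c_1/2$ with probability at least $1/4$ under $P$. Take $c'\le c_1/2$. ∎

## D Proofs for Section 4

**Proof of Proposition 1.** Let $\Delta_i=\log(p/q_\theta)(X_i)$. By Lemma 2 and Markov's inequality,

$$
P\Big(\sum_{i=1}^n\min\{\Delta_i,2\}\le\frac{nH^2}8\Big)\le e^{nH^2/16}\,e^{-nH^2/8}=e^{-nH^2/16}.
$$

Outside this event, every index set $\mathcal S$ with $|\mathcal S|\ge n-k$ satisfies

$$
\sum_{i\in\mathcal S}\Delta_i\ge\sum_{i=1}^n\min\{\Delta_i,2\}-2k\ge2 .
$$

Suppose the kept gradients are finite, and let $G=\sum_{i\in\mathcal S}g(\theta;X_i)$. Convexity gives $\langle G,\theta-\theta^*\rangle\ge2$. So $G\ne0$, and $v=G/\|G\|$ has a positive inner product with $\theta-\theta^*$.

If in addition $\sum_i\omega_r(X_i)\le1$, the subgradient inequality at $\theta^*+rv$ gives

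$$
\langle G,\theta-\theta^*-rv\rangle\ge\sum_{i\in\mathcal S}\big(\Delta_i-\omega_r(X_i)\big)\ge1 .
$$

Hence $\langle v,\theta-\theta^*\rangle\ge r$.

If a kept gradient is infinite, both conclusions follow from its separation property, applied at $\theta^*$ and at $\theta^*+rv$. ∎

**Proof of Theorem 4.** Put $\varepsilon=16(k+1+\log(T/\delta))/n$. Call an iterate in $\Theta$ *bad* if its squared Hellinger error exceeds $\varepsilon$. Each batch is independent of the current iterate. By a union bound, with probability at least $1-\delta$, the conclusion of Proposition 1 holds at every bad iterate. We work on this event and suppose, for a contradiction, that every iterate in $\Theta$ is bad. In particular, the filter never returns zero.

*Part (a).* Let $I_t$ indicate that the sum of $\omega_r$ over batch $t$ is at most one. These indicators are independent, and

$$
P(I_t=0)\le n\,\mathbb E\min\{1,\omega_r(X)\}\le\frac{n(\sigma r)^\alpha}{1-\alpha}=\frac12 .
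$$

By Hoeffding's inequality, $\sum_tI_t\ge T/4$ except with probability $e^{-T/8}\le\delta$. Proposition 1 gives

$$
\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\frac{r^2}2I_t+\frac{r^2}{16}.
$$

Summing over $t$ yields $0\le D^2-Tr^2/16<0$, a contradiction.

*Part (b).* The optimizer uses at most $N$ samples. All of them satisfy $\omega_r(X_i)\le1/N$ except with probability $N(\sigma rN)^\alpha\le\delta$. On this event, Proposition 1 gives $\langle v_t,\theta_t-\theta^*\rangle\ge r$ at every query in $\Theta$.

Each such cut therefore retains the whole ball of radius $r$ about $\theta^*$. The cuts at queries outside $\Theta$ retain it too, and it lies in the initial cube because $r\le D$. This contradicts Fact 1.

In both cases, with probability at least $1-2\delta$, some iterate in $\Theta$ has squared Hellinger error at most $\varepsilon$. Applying Fact 2 to the final batch completes the proof. ∎
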